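\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ns}{\mathbin{\#}}
\newcommand{\nust}{\nu_{\mathrm{st}}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\td}{trdeg}

\title{The scheduling dimension of Linear Parameter-Varying\\ embeddings of neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many scheduling variables are needed to write a neural ODE exactly as a Linear Parameter-Varying (LPV) system. Standard embeddings spend one variable per neuron or one per entry of the Jacobian. For $s$ states and $r-s$ inputs we show that the answer is the least $m$ for which there is a nonsingular bilinear map $\R^r\times\R^s\to\R^m$. This number is smaller than $r+s$. It suffices at any width and depth, and almost every wide ReLU network with one hidden layer needs it. A quadratic Lyapunov function can always be preserved, with its decay rate, using fewer than $r+s$ variables. Without one, the number of variables needed for a stable embedding is unbounded even in the plane.
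\end{abstract}

\section{Introduction}

This paper is about the size of LPV representations of neural ODEs. An LPV system is a linear system whose matrices depend on a signal $p(t)\in[-1,1]^{n_p}$, the scheduling signal. A nonlinear system is embedded into an LPV system by letting $p$ depend on the state and the input. Whatever is proved for all scheduling signals then holds for the nonlinear system.

R\'acz, Petreczky and Dar\'oczy \cite{racz23} proposed this route to PAC bounds for neural ODEs. Their bound is independent of the time horizon, but $n_p$ enters it twice: as a factor $n_p+1$, and through the requirement that the system decay at rate at least $n_p/2$. Their embeddings of ReLU and $\tanh$ networks use one scheduling variable per neuron. They point out that embeddings are not unique, and they suggest controlling the size of the LPV system through the number of activation regions. It is therefore natural to ask how small $n_p$ can be.

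For wide networks the answer depends on neither the neurons nor the regions. Let $s$ be the number of states, let $r-s$ be the number of inputs, and let $r\ns s$ be the least $m$ such that some bilinear map $\R^r\times\R^s\to\R^m$ has no zero divisors. Our main result, Theorem~\ref{main}, says that $r\ns s$ variables always suffice and that almost every wide ReLU network with one hidden layer needs that many. Without inputs, such a network can be embedded with one variable per state exactly when $s\in\{1,2,4,8\}$. With eight states it needs $8$ variables, and with nine it needs $16$. Theorem~\ref{tanh} gives the same number for $\tanh$ networks of any depth when the LPV system has no affine term. There the lower bound is local and survives small approximation errors.

We then ask the embedding to be stable. A quadratic Lyapunov function can be kept with at most $r+s-1$ variables, and with the optimal number $r\ns s$ when $s\le 8$ (Theorem~\ref{quad}). On the other hand, there are planar ReLU networks which embed with two variables, and which have stable embeddings, but whose stable embeddings all need arbitrarily many variables (Theorem~\ref{unb}).

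\section{Related results}

Exact LPV embeddings of general smooth systems can be obtained by integrating the Jacobian along rays, see \cite{olucha} and its survey of earlier methods. With affine dependence this uses up to $rs$ scheduling variables. The number is usually reduced afterwards from data, by principal component analysis \cite{kw} or by a neural network \cite{kt}, at the price of an approximation error. We replace $rs$ by $r\ns s\le r+s-1$ with no error, and we prove that this is optimal. We know of no earlier lower bound of this kind. The role of $n_p$ in generalization bounds is developed in \cite{racz23,racz24}.

The number $r\ns s$ goes back to Hopf \cite{hopf} and Stiefel \cite{stiefel}; see \cite[Ch.~12]{shapiro} and \cite{dl}. Nonsingular bilinear maps have also appeared in motion planning \cite{fty} and phase retrieval \cite{wx}. They are dual to transitive spaces of matrices, that is, spaces which map each nonzero vector onto the whole target space. Over $\C$ the least dimension of such a space is $r+s-1$ \cite{azoff,dmr}. Our upper bound is a short application of this duality. The lower bound does not follow from it, because an embedding of a given network has to send each vector to only one prescribed image, and its matrices may depend on the network.

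Writing a vector field with a Lyapunov function as a skew part plus a dissipative part is classical \cite{mqr}. We confine the skew part to a fixed space of small dimension. The proof of Theorem~\ref{unb} borrows converse Lyapunov norms \cite{mp} and the worst-trajectory idea for planar switched systems \cite{boscain}. It is known that the Lyapunov functions of a stable planar switched system can be forced to be arbitrarily complicated \cite{mbc}. Theorem~\ref{unb} concerns the size of the LPV system itself, whatever Lyapunov function is used.

\section{Problem statement}

We consider the system
\begin{equation}\label{ode}
\dot x=f(x,u),\qquad x\in\R^{n_x},\quad u\in\R^{n_{in}},
\end{equation}
where $n_{in}=0$ is allowed. We write $s=n_x$, $r=n_x+n_{in}$ and $z=(x,u)\in\R^r$. The Euclidean norm is $|\cdot|$. As in the examples of \cite{racz23}, the output is a linear function $Cx$, so it needs no scheduling.

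\begin{assumption}\label{lip}
The map $f:\R^r\to\R^s$ is Lipschitz continuous.
\end{assumption}

This covers feedforward networks of any width and depth with Lipschitz activations. The LPV systems are those of \cite{racz23},
\begin{equation}\label{lpv}
\dot x=A(p)x+B(p)u+b(p),\qquad p\in[-1,1]^{n_p},
\end{equation}
where
\[
[\,A(p)\ \ B(p)\ \ b(p)\,]=M(p)=M_0+\sum_{i=1}^{n_p}p_iM_i,\qquad M_i=[\,A_i\ \ B_i\ \ b_i\,]\in\R^{s\times(r+1)}.
\]

\begin{definition}
The system \eqref{lpv} is an \emph{embedding} of $f$ if there is a map $\psi:\R^r\to[-1,1]^{n_p}$, the scheduling map, with
\[
f(z)=M(\psi(z))\begin{pmatrix}z\\1\end{pmatrix}\qquad\text{for all }z\in\R^r .
\]
It is \emph{linear} if all $b_i$ vanish. It is \emph{stable} if there are $c,\gamma>0$ such that $|x(t)|\le ce^{-\gamma t}|x(0)|$ whenever $\dot x=A(p(t))x$ with $p(t)\in[-1,1]^{n_p}$ measurable. We denote by $\nu(f)$, $\nu_0(f)$ and $\nust(f)$ the least $n_p$ among all, all linear, and all stable embeddings of $f$, respectively.
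\end{definition}

\begin{remark}
An embedding keeps the state of \eqref{ode} and holds at every $(x,u)$. The ReLU and $\tanh$ embeddings of \cite{racz23} are of this kind, and linear embeddings are the affine case of the global embeddings of \cite{olucha}. Our lower bounds assume no regularity of $\psi$, and the maps we construct are at least Borel.
\end{remark}

\begin{definition}
A bilinear map $\omega:\R^r\times\R^s\to\R^m$ is \emph{nonsingular} if $\omega(z,y)=0$ implies $z=0$ or $y=0$. The least $m$ for which such a map exists is $r\ns s$. The least $m$ with $(X+Y)^m=0$ in $\mathbb F_2[X,Y]/(X^r,Y^s)$ is $r\circ s$.
\end{definition}

\begin{theorem}[Hopf \cite{hopf}, Stiefel \cite{stiefel}]\label{hopf}
For all positive integers $r,s$ we have $r\ns s\ge r\circ s$.
\end{theorem}

We need the classical upper bounds in a form suited to stability. For $y\in\R^s$ let $\hat y=(y,0)\in\R^r$, and put $|z\wedge\hat y|^2=|z|^2|y|^2-(z^T\hat y)^2$. Define
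\[
m_*=\begin{cases}r\circ s& s\le 8,\\ 2s-2& r=s>8,\\ r+s-1& r>s>8.\end{cases}
\]
In all cases $m_*\le r+s-1$.

\begin{lemma}\label{maps}
There is a bilinear map $\omega:\R^r\times\R^s\to\R^{m_*-1}$ with $\omega(\hat y,y)=0$ and $|\omega(z,y)|\ge|z\wedge\hat y|$ for all $z,y$. For $s\le8$ it can be chosen so that equality holds.
\end{lemma}

We prove this in Appendix~\ref{app:maps}. Appending the coordinate $z^T\hat y$ makes $\omega$ nonsingular. Hence $r\ns s\le m_*$, and $r\ns s=r\circ s$ for $s\le8$. Table~\ref{tab} lists some values, and the same bounds give $9\ns9=16$. We have $s\ns s=s$ only for $s\in\{1,2,4,8\}$ \cite{bm,kervaire}. A nonsingular map $\R^s\times\R^s\to\R^m$ with $m>s$ yields an immersion of $\R P^{s-1}$ in $\R^{m-1}$ \cite{ginsburg}, so the non-immersion theorem of \cite{davis} gives $s\ns s=2s-O(\log s)$. The last two facts are not used in the proofs.

\begin{table}[h]
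\centering
\begin{tabular}{lcccccccc}
\toprule
$n_x$&1&2&3&4&5&6&7&8\\
\midrule
$n_{in}=0$&1&2&4&4&8&8&8&8\\
$n_{in}=1$&2&4&4&8&8&8&8&16\\
$n_{in}=2$&3&4&7&8&8&8&15&16\\
\bottomrule
\end{tabular}
\caption{The number $(n_x+n_{in})\ns n_x$.}\label{tab}
\end{table}

\section{Scheduling dimension of neural ODEs}

A ReLU network with one hidden layer of width $W$, biases and an affine skip connection has the form
\begin{equation}\label{net}
f(z)=\bar f(z,1),\qquad \bar f(\zeta)=F\zeta+\sum_{j=1}^W c_j\relu(v_j^T\zeta),
\end{equation}
with $F\in\R^{s\times(r+1)}$, $v_j\in\R^{r+1}$ and $c_j\in\R^s$. We call it \emph{generic} if the $W(r+s+1)$ entries of the $v_j$ and $c_j$ are algebraically independent over $\Q$. Lebesgue almost every choice is generic. The matrix $F$ is arbitrary and may be zero.

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{lip}, $f$ has an embedding with $r\ns s$ variables and a continuous scheduling map. If $f(0)=0$, then also $\nu_0(f)\le r\ns s$.
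\item[(ii)] Every generic network \eqref{net} of width $W\ge 2r^2s$ satisfies $\nu(f)=r\ns s$.
\end{enumerate}
\end{theorem}

Part (ii) is necessarily a global statement. On a bounded set one can put all of $f$ into $b(p)$ and use $s$ variables, although the resulting LPV system says nothing about the dynamics. Linear embeddings exclude this device, and for them the obstruction is visible in every neighbourhood of the origin.

\begin{theorem}\label{tanh}
Let $f(z)=\Theta_H\tanh(\Theta_{H-1}\cdots\tanh(\Theta_0z))$ be a network with $H\ge1$ hidden layers. For almost every choice of the weights the following hold.
\begin{enumerate}
\item[(i)] If all hidden layers have width at least $r+s-1$, then $\nu_0(f)=r\ns s$. Moreover, for each $\delta>0$ there is $\varepsilon>0$ such that
\[
\sup_{|z|\le\delta}\big|f(z)-A(\psi(z))x-B(\psi(z))u\big|\ge\varepsilon
\]
for every $n_p<r\ns s$, all matrices $A_i,B_i$ and every map $\psi:\R^r\to\R^{n_p}$.
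\item[(ii)] If $H=1$ and the width is $W$, then $\min\{W,r\circ s\}\le\nu_0(f)\le\min\{W,r\ns s\}$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:tanh}. For $s\le8$, part (ii) gives the exact value at every width: one variable per neuron is optimal up to width $r\circ s$, and further neurons cost nothing. Part (i) limits every method of scheduling reduction that returns a linear LPV system with the same state and affine dependence on $p$.

\subsection*{Proof of Theorem \ref{main}}

The upper bound needs only linear algebra. For the lower bound we show that an embedding with too few variables is singular on the hyperplane of every neuron, and that this costs the network one degree of freedom per neuron. A generic network can pay this only out of the entries of $M_1,\dots,M_{n_p}$, and there are too few of them.

We write $G^+$ for the pseudoinverse of a matrix $G$.

\begin{lemma}\label{dual}
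Let $G\in\R^{s\times m}$ and $e\in\R^s$ satisfy $|y^Te|\le\kappa|G^Ty|$ for all $y\in\R^s$, where $\kappa\ge0$. Then $p=G^+e$ satisfies $Gp=e$ and $|p|\le\kappa$.
\end{lemma}
\begin{proof}
The vector $e$ is orthogonal to $\ker G^T$, so $Gp=e$. Also $p=G^Ty$ for some $y$, and hence $|p|^2=y^Te\le\kappa|p|$.
\end{proof}

For the next two lemmas, fix a network \eqref{net} and an embedding of it with $m<r\ns s$ variables. Call $y\in\R^s\setminus\{0\}$ a \emph{witness} for $\zeta\in\R^{r+1}$ if $y^TM_i\zeta=0$ for $i=1,\dots,m$. The singular set of the embedding is
\[
Z=\{\zeta\in\R^{r+1}:\ |\zeta|=1,\ \zeta_{r+1}\ge0,\ \zeta\text{ has a witness}\}.
\]

\begin{lemma}\label{sing}
The set $Z$ meets $v_j^\perp$ for every $j$. Moreover, there is a matrix $E$ such that
\begin{equation}\label{id}
\sum_{j=1}^W(y^Tc_j)\,|v_j^T\zeta|=y^TE\zeta
\end{equation}
for every $\zeta\in Z$ and every witness $y$ for $\zeta$.
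\end{lemma}
\begin{proof}
Since $\dim v_j^\perp\ge r$ and $m<r\ns s$, the bilinear map $(\zeta,y)\mapsto(y^TM_i\zeta)_{i=1}^m$ vanishes at a pair of unit vectors in $v_j^\perp\times\R^s$. One of $\pm\zeta$ lies in $Z$.

If $\zeta_{r+1}>0$, positive homogeneity gives $\bar f(\zeta)=M(p)\zeta$ for some $p\in[-1,1]^m$. By compactness of the cube the same holds when $\zeta_{r+1}=0$. For a witness $y$ we get $y^T\bar f(\zeta)=y^TM_0\zeta$. As $2\relu(a)=a+|a|$, this is \eqref{id} with $E=2(M_0-F)-\sum_jc_jv_j^T$.
\end{proof}

We count degrees of freedom by transcendence degree. For a field $K\subseteq\R$ and a tuple $a$ of reals, $\td_K(a)$ is the transcendence degree of $K(a)$ over $K$. For $J\subseteq\{1,\dots,W\}$ let $v_J$ and $c_J$ be the tuples of all entries of the $v_j$ and the $c_j$ with $j\in J$, and let $\theta_J=(v_J,c_J)$. Thus $\theta_J$ has $|J|(r+s+1)$ entries. Let $K_0$ be the field generated by the entries of $M_1,\dots,M_m$.

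\begin{lemma}\label{key}
Let $S\subsetneq\{1,\dots,W\}$ and $K=K_0(\theta_S)$. There is a nonempty set $J$ of indices outside $S$ with
\[
\td_K(\theta_J)\le|J|(r+s).
\]
\end{lemma}

We prove this in Appendix~\ref{app:key}, by examining the kinks of the left-hand side of \eqref{id} along $Z$.

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $m=r\ns s$ and let $\omega(z,y)=(y^TN_iz)_{i=1}^m$ be nonsingular, with $N_i\in\R^{s\times r}$. By compactness we can rescale it so that $|\omega(z,y)|\ge|z||y|$. Put $G(z)=[N_1z\ \cdots\ N_mz]$, so that $G(z)^Ty=\omega(z,y)$.

Let $L>0$ be a Lipschitz constant of $f$. By Rademacher's theorem $f$ is differentiable at some $z_0$. The remainder $e(z)=f(z)-f(z_0)-Df(z_0)(z-z_0)$ satisfies $|e(z)|\le2L|z-z_0|$. Define
\[
\psi(z)=\frac1{2L}\,G(z-z_0)^+e(z).
\]
For $z\ne z_0$, Lemma~\ref{dual} gives $|\psi(z)|\le|e(z)|/(2L|z-z_0|)\le1$ and
\[
f(z)=f(z_0)+\Big(Df(z_0)+2L\sum_{i=1}^m\psi_i(z)N_i\Big)(z-z_0).
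\]
The identity also holds at $z_0$, so this is an embedding. The map $\psi$ is continuous away from $z_0$ because $G(z-z_0)$ has full row rank there. It is continuous at $z_0$ because $e(z)=o(|z-z_0|)$. If $f(0)=0$, the same lemma with $\psi(z)=L^{-1}G(z)^+f(z)$ gives the linear embedding
\begin{equation}\label{univ}
f(z)=L\sum_{i=1}^m\psi_i(z)N_iz .
\end{equation}

(ii) Suppose that a generic network has an embedding with $m<r\ns s$ variables. Start from $S=\emptyset$, apply Lemma~\ref{key}, replace $S$ by $S\cup J$, and repeat until all indices are used. Transcendence degree is additive in towers, so $\theta=\theta_{\{1,\dots,W\}}$ satisfies $\td_{K_0}(\theta)\le W(r+s)$. The field $K_0$ has $ms(r+1)$ generators. Therefore
\[
W(r+s+1)=\td_\Q(\theta)\le ms(r+1)+W(r+s).
\]
Since $m\le r+s-2\le2(r-1)$, we obtain $W\le2s(r^2-1)$, a contradiction.
\end{proof}

\section{Connection to stability and PAC bounds}

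An LPV embedding has many more trajectories than \eqref{ode}, and it may be unstable although \eqref{ode} is stable. We first treat systems with a quadratic Lyapunov function. They include all systems with $f(0)=0$ which contract in a constant metric.

\begin{assumption}\label{lyap}
We have $f(0,0)=0$, and there are $Q\succ0$ and $\gamma>0$ with $x^TQf(x,0)\le-\gamma\,x^TQx$ for all $x$.
\end{assumption}

\begin{theorem}\label{quad}
Under Assumptions~\ref{lip} and \ref{lyap}, $f$ has a linear embedding with $m_*\le r+s-1$ variables such that
\[
A(p)^TQ+QA(p)\preceq-2\gamma Q\qquad\text{for all }p\in[-1,1]^{m_*}.
\]
In particular, $\nust(f)\le r\ns s$ when $s\le8$.
\end{theorem}

\begin{proof}
After the linear change of coordinates $x\mapsto Q^{1/2}x$ we may take $Q=I$. Let $L>\gamma$ be a Lipschitz constant of $f$. Put $\rho(x)=x^Tf(x,0)/|x|^2\in[-L,-\gamma]$, with $\rho(0)=-\gamma$, and $e(z)=f(z)-\rho(x)x$. Then
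\[
|e(z)|\le2L|z|,\qquad |x^Te(z)|=|x^T(f(x,u)-f(x,0))|\le L|x||u|.
\]
Extend $e=e(z)$ to the vector $\tilde e=\big(e,\,-(x^Te)u/|u|^2\big)\in\R^r$, where the second block is zero if $u=0$. Then $\tilde e\perp z$ and $|\tilde e|\le3L|z|$. Let $\omega(z,y)=(y^TN_iz)_{i=1}^{m_*-1}$ be the map of Lemma~\ref{maps}. For all $y\in\R^s$,
\[
|y^Te|=|\hat y^T\tilde e|\le3L|z|\operatorname{dist}(\hat y,\R z)=3L|z\wedge\hat y|\le3L|\omega(z,y)|.
\]
By Lemma~\ref{dual}, $e=3L\sum_{i<m_*}p_iN_iz$ with $|p_i|\le1$. Choosing $p_{m_*}\in[-1,1]$ to represent $\rho(x)$, we get
\[
f(z)=\Big(-\frac{L+\gamma}2+\frac{L-\gamma}2\,p_{m_*}\Big)x+3L\sum_{i<m_*}p_iN_iz .
\]
Since $\omega(\hat y,y)=0$, the first $s$ columns of each $N_i$ form a skew-symmetric matrix. Hence $A(p)+A(p)^T\preceq-2\gamma I$ on the whole cube.
\end{proof}

Adding an affine map to $f$ does not change $\nu(f)$, and a suitable $F$ makes any network \eqref{net} satisfy Assumption~\ref{lyap}. By Theorem~\ref{main}, the number $m_*$ is therefore optimal for $s\le8$. For larger $s$ it exceeds the optimum by at most $n_{in}+O(\log s)$.

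Without a quadratic Lyapunov function there is no bound in terms of $r$ and $s$.

\begin{theorem}\label{unb}
For every $n\ge3$ there is a ReLU network $f:\R^2\to\R^2$ with two hidden layers and $O(n)$ neurons such that
\[
\nu_0(f)\le2\qquad\text{and}\qquad n/2\le\nust(f)\le2n .
\]
\end{theorem}

We prove this in Appendix~\ref{app:unb}. For these networks the number of variables in a stable embedding must be of the order of the number of neurons. Here it matters that the scheduling set is a box, as in \cite{racz23}. With arbitrary convex scheduling sets, the complexity could be moved into the shape of the set.

\begin{remark}
The PAC bounds of \cite{racz23,racz24} assume, in the form given in \cite{racz24} and for a constant output matrix $C$, that
\[
A_0^TQ+QA_0+\sum_{i=1}^{n_p}A_i^TQA_i+C^TC\prec-\lambda Q
\]
for some $Q\succ0$ and $\lambda\ge n_p$. Consider $\dot x=-\gamma x+g(x,u)$, where $g$ is an $L$-Lipschitz network with $W$ neurons and $g(0)=0$. With $A_0=-\gamma I$ and one variable per neuron, the condition forces $2\gamma>W$. Now let $s\le8$, and embed $g$ by \eqref{univ}, using the map of Lemma~\ref{maps} with $z^T\hat y$ appended. This map has norm $|z||y|$, so $\sum_{i\ge1}A_i^TA_i=sL^2I$. The condition then holds with $Q=I$ as soon as $2\gamma>r\circ s+sL^2+\|C\|^2$, at any width and depth. A PAC bound for the networks themselves also needs a bound on the complexity of the class of scheduling maps, which we do not study here.
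\end{remark}

\section{Discussion}

We determined the least number of scheduling variables for generic wide neural ODEs. It is the number $r\ns s$ from the theory of nonsingular bilinear maps. Preserving quadratic stability costs little or nothing, while preserving exponential stability can cost arbitrarily much. We do not know whether the width $2r^2s$ in Theorem~\ref{main} can be lowered to $O(r)$, as in Theorem~\ref{tanh}, or whether $r\ns s$ variables suffice in Theorem~\ref{quad} when $s>8$. For $s>8$ we have also not controlled the norms of the matrices $M_i$. Finally, our lower bounds concern embeddings which keep the state, and they leave open what nonlinear changes of coordinates can save.

\begin{thebibliography}{99}\small
\bibitem{azoff} E.~A. Azoff. On finite rank operators and preannihilators. \emph{Mem. Amer. Math. Soc.} 64, 1986.
\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
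\bibitem{boscain} U.~Boscain. Stability of planar switched systems: the linear single input case. \emph{SIAM J. Control Optim.} 41, 2002.
\bibitem{bm} R.~Bott and J.~Milnor. On the parallelizability of the spheres. \emph{Bull. Amer. Math. Soc.} 64, 1958.
\bibitem{dmr} K.~R. Davidson, L.~W. Marcoux and H.~Radjavi. Transitive spaces of operators. arXiv:0706.2449, 2007.
\bibitem{davis} D.~M. Davis. A strong non-immersion theorem for real projective spaces. \emph{Ann. of Math.} 120, 1984.
\bibitem{dl} C.~Dom\'inguez and K.~Y. Lam. Nonsingular bilinear maps revisited. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, published online 2020.
\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{fty} M.~Farber, S.~Tabachnikov and S.~Yuzvinsky. Topological robotics: motion planning in projective spaces. \emph{Int. Math. Res. Not.}, 2003.
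\bibitem{ginsburg} M.~Ginsburg. Some immersions of projective space in Euclidean space. \emph{Topology} 2, 1963.
\bibitem{hopf} H.~Hopf. Ein topologischer Beitrag zur reellen Algebra. \emph{Comment. Math. Helv.} 13, 1940/41.
\bibitem{kervaire} M.~Kervaire. Non-parallelizability of the $n$-sphere for $n>7$. \emph{Proc. Natl. Acad. Sci. USA} 44, 1958.
\bibitem{kt} P.~J.~W. Koelewijn and R.~T\'oth. Scheduling dimension reduction of LPV models -- a deep neural network approach. \emph{American Control Conference}, 2020.
\bibitem{kw} A.~Kwiatkowski and H.~Werner. PCA-based parameter set mappings for LPV models with fewer parameters and less overbounding. \emph{IEEE Trans. Control Syst. Technol.} 16, 2008.
\bibitem{mbc} P.~Mason, U.~Boscain and Y.~Chitour. Common polynomial Lyapunov functions for linear switched systems. \emph{SIAM J. Control Optim.} 45, 2006.
\bibitem{mqr} R.~I. McLachlan, G.~R.~W. Quispel and N.~Robidoux. Unified approach to Hamiltonian systems, Poisson systems, gradient systems, and systems with Lyapunov functions or first integrals. \emph{Phys. Rev. Lett.} 81, 1998.
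\bibitem{mp} A.~P. Molchanov and Ye.~S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. \emph{Systems Control Lett.} 13, 1989.
\bibitem{olucha} E.~J. Olucha, P.~J.~W. Koelewijn, A.~Das and R.~T\'oth. Automated linear parameter-varying modeling of nonlinear systems: a global embedding approach. arXiv:2502.13082, 2025.
\bibitem{racz23} D.~R\'acz, M.~Petreczky and B.~Dar\'oczy. PAC bounds of continuous Linear Parameter-Varying systems related to neural ODEs. arXiv:2307.03630, 2023.
\bibitem{racz24} D.~R\'acz, M.~Gonzalez, M.~Petreczky, A.~Bencz\'ur and B.~Dar\'oczy. A finite-sample generalization bound for stable LPV systems. arXiv:2405.10054, 2024.
\bibitem{shapiro} D.~B. Shapiro. \emph{Compositions of Quadratic Forms}. De Gruyter, 2000.
\bibitem{stiefel} E.~Stiefel. \"Uber Richtungsfelder in den projektiven R\"aumen und einen Satz aus der reellen Algebra. \emph{Comment. Math. Helv.} 13, 1940/41.
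\bibitem{wx} Y.~Wang and Z.~Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. \emph{Appl. Comput. Harmon. Anal.} 47, 2019.
\bibitem{yuz} S.~Yuzvinsky. Orthogonal pairings of Euclidean spaces. \emph{Michigan Math. J.} 28, 1981.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{maps}}\label{app:maps}

Both constructions are classical, see \cite{shapiro}. The count of indices in the second one follows \cite{yuz}.

Let $s>8$. Identify $z\in\R^r$ with the polynomial $\sum_kz_k\tau^{k-1}$. The Wronskian $z'w-zw'$ is alternating and bilinear in $(z,w)$, and it vanishes only if $z$ and $w$ are linearly dependent. Its coefficient vector has norm at least some $c>0$ on the compact set of orthonormal pairs. Since it is alternating, its norm is at least $c|z\wedge w|$ on all pairs. Let $\omega(z,y)$ be the coefficient vector for $w=\hat y$, divided by $c$. This Wronskian has degree at most $r+s-3$, so there are $r+s-2$ coefficients. If $r=s$, the top coefficient cancels and $2s-3$ remain.

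Let $s\le8$ and number coordinates from $0$. The octonions have an orthonormal basis $e_0=1,e_1,\dots,e_7$ with $e_ie_j=\pm e_{i\oplus j}$, where $\oplus$ is binary addition without carries. Padding with zeros, view $y$ as an octonion and $z$ as a list $(z^0,z^1,\dots)$ of octonions. The list $(z^0\bar y,z^1\bar y,\dots)$ has norm $|z||y|$, and its real coordinate number $0$ is $z^T\hat y$. Let $\omega$ consist of the other coordinates. Then $|\omega(z,y)|=|z\wedge\hat y|$.

Only coordinates with index $k=i\oplus j$, where $i<r$ and $j<s$, can be nonzero. Such a $k$ is a sum $i'+j'$, where $i'\le i$ and $j'\le j$ have no common binary digit $1$. By Lucas' theorem $X^{i'}Y^{j'}$ has an odd coefficient in $(X+Y)^k$, so $k<r\circ s$. Hence we may keep only the coordinates $1,\dots,r\circ s-1$. \qed

\section{Proof of Lemma \ref{key}}\label{app:key}

For a field $K\subseteq\R$, call a set or a map \emph{$K$-definable} if it is described by a first-order formula over the ordered field $\R$ with coefficients in $K$. We use three standard facts of semialgebraic geometry. They follow from the Tarski--Seidenberg principle, definable choice and $C^1$ cell decomposition; see \cite[Ch.~2, 5]{bcr} and \cite[Ch.~6, 7]{vdd}.
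\begin{enumerate}
\item[(a)] The points whose coordinates are algebraic over $K$ are dense in every $K$-definable set.
\item[(b)] A $K$-definable family of nonempty sets has a $K$-definable selection. The domain of a $K$-definable map can be partitioned into finitely many $K$-definable $C^1$ manifolds, on each of which the map is $C^1$ and finitely many given polynomials over $K$ have constant sign.
\item[(c)] If $\zeta$ lies in a $K$-definable set of dimension $d$, then $\td_K(\zeta)\le d$.
\end{enumerate}

\paragraph{Choice of a point.}
By Lemma~\ref{sing} there is $\zeta^0\in Z$ for which the set $J=\{j\notin S: v_j^T\zeta^0=0\}$ is nonempty. Let $k=|J|$. The set $Z\cap\bigcap_{j\in J}v_j^\perp$ is $K(v_J)$-definable and contains $\zeta^0$. By (a) it contains a point $\zeta$ which is algebraic over $K(v_J)$ and so close to $\zeta^0$ that $v_i^T\zeta\ne0$ for all $i\notin S\cup J$.

By (b), $\zeta$ lies in a $K$-definable $C^1$ manifold $Y\subseteq Z$ with two properties. There is a $K$-definable $C^1$ choice of witness on $Y$, and each linear form $v_i^T(\cdot)$ with $i\in S$ has constant sign on $Y$. Let $y$ be the chosen witness at $\zeta$, let $T$ be the tangent space of $Y$ at $\zeta$, and let $d=\dim T$. Since $Y$ lies in the unit sphere, $T\perp\zeta$.

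Let $K'$ be the field of real numbers algebraic over $K(\zeta)$. Both $\{y\}$ and the set of bases of $T$ are $K(\zeta)$-definable. By (a), $y$ and some basis $\xi_1,\dots,\xi_d$ of $T$ have their entries in $K'$. By (c) and the choice of $\zeta$,
\begin{equation}\label{fields}
K'\text{ has transcendence degree at most $d$ over $K$, and is algebraic over }K(v_J).
\end{equation}
The second statement means that each element of $K'$ is algebraic over $K(v_J)$.

\paragraph{The kinks cancel.}
Let $\xi\in T$. Evaluate \eqref{id}, with the chosen witnesses, along a $C^1$ curve $\tau\mapsto\zeta(\tau)$ in $Y$ with $\zeta(0)=\zeta$ and $\zeta'(0)=\xi$. The right-hand side is differentiable at $\tau=0$. So are the terms with index in $S$, where the sign is constant, and those with index outside $S\cup J$, where $v_i^T\zeta\neq0$. A term with $j\in J$ equals $(y^Tc_j)|v_j^T\xi||\tau|+o(\tau)$. Hence
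\begin{equation}\label{kink}
\sum_{j\in J}(y^Tc_j)\,|v_j^T\xi|=0\qquad\text{for all }\xi\in T.
\end{equation}

\paragraph{Counting.}
We have $\td_K(\theta_J)=\td_K(v_J)+\td_{K(v_J)}(c_J)$, and the two terms are trivially at most $k(r+1)$ and $ks$. Let $\ell_j$ be the restriction of $v_j^T(\cdot)$ to $T$, for $j\in J$. There are three cases.

\emph{Case 1: some $\ell_j$ is zero.} This includes $d=0$. The equations $v_l^T\zeta=0$ for $l\in J$ and $v_j^T\xi_a=0$ for $1\le a\le d$ are $k+d$ independent linear equations for $v_J$ over $K'$. By \eqref{fields},
\[
\td_K(v_J)\le d+k(r+1)-(k+d)=kr .
\]

\emph{Case 2: all $\ell_j$ are nonzero, and $\ell_i=\lambda\ell_j$ for some $i\ne j$ and $\lambda\in\R$.} The equations $v_l^T\zeta=0$ for $l\in J$ and $(v_i-\lambda v_j)^T\xi_a=0$ for $1\le a\le d$ are $k+d$ independent linear equations over $K'(\lambda)$. This field has transcendence degree at most $d+1$ over $K$, so $\td_K(v_J)\le kr+1$. Choose $a$ with $\ell_j(\xi_a)\ne0$. Then \eqref{kink} at $\xi_a$ is a nontrivial linear equation for $c_J$. By \eqref{fields} its coefficients are algebraic over $K(v_J)$. Hence $\td_{K(v_J)}(c_J)\le ks-1$.

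\emph{Case 3: the $\ell_j$ are nonzero and pairwise non-proportional.} For each $j$ there is a point of $T$ at which $\ell_j$ vanishes and the other forms do not. There $|\ell_j|$ is the only one of the functions $|\ell_i|$ that is not differentiable. So \eqref{kink} gives $y^Tc_j=0$ for all $j\in J$. These are $k$ independent linear equations for $c_J$ with coefficients algebraic over $K(v_J)$. Hence $\td_{K(v_J)}(c_J)\le ks-k$.

In each case $\td_K(\theta_J)\le k(r+s)$. \qed

\section{Proof of Theorem \ref{tanh}}\label{app:tanh}

The upper bound $r\ns s$ is Theorem~\ref{main}(i). For $H=1$ write $f(z)=\sum_{j=1}^Wc_j\tanh(w_j^Tz)$. The upper bound $W$ comes from $p_j=\tanh(w_j^Tz)/(w_j^Tz)$, as in \cite{racz23}.

Let $f_k$ be the homogeneous Taylor term of degree $k$ of $f$ at $0$. Call $f$ \emph{$D$-degenerate} if there are nonzero $z\in\C^r$ and $y\in\C^s$ with $y^Tf_k(z)=0$ for $2\le k\le D$. Steps 1 and 2 do not use $r\ge s$.

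\paragraph{Step 1: the lower bounds in (i) hold if $f$ is not $D$-degenerate.}
For real unit vectors $z,y$, the function $t\mapsto y^Tf(tz)$ is then not linear on $[-\delta,\delta]$. By compactness,
\[
\varepsilon:=\min_{|z|=|y|=1}\ \inf_{a\in\R}\ \sup_{|t|\le\delta}|y^Tf(tz)-at|>0 .
\]
If $n_p<r\ns s$, there are unit vectors $z,y$ with $y^T[A_i\ B_i]z=0$ for all $i\ge1$. Then $y^T[A(p)\ B(p)]\,tz=t\,y^T[A_0\ B_0]z$ for every $p\in\R^{n_p}$. So the supremum of the error on the segment $\{tz:|t|\le\delta\}$ is at least $\varepsilon$.

\paragraph{Step 2: one hidden layer.}
Let $W\ge r+s-1$ and let the entries of the $w_j$ and $c_j$ be algebraically independent over $\Q$. We claim that $f$ is not $(2W+1)$-degenerate. Suppose that $z,y$ show otherwise.

Group the indices with $w_j^Tz\ne0$ by the value of $(w_j^Tz)^2$, and let $g$ be the number of groups. In each group $\Gamma$ pick an index $j_\Gamma$ and put $\kappa_\Gamma=w_{j_\Gamma}^Tz$. For $j\in\Gamma$ write $w_j^Tz=\epsilon_j\kappa_\Gamma$ with $\epsilon_j=\pm1$, and let $c_\Gamma=\sum_{j\in\Gamma}\epsilon_jc_j$. All odd Taylor coefficients of $\tanh$ are nonzero, so
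\[
\sum_\Gamma\kappa_\Gamma^k\,y^Tc_\Gamma=0,\qquad k=3,5,\dots,2W+1 .
\]
This is a Vandermonde system in the distinct nonzero numbers $\kappa_\Gamma^2$. Hence $y^Tc_\Gamma=0$ for all $\Gamma$. The $g$ vectors $c_\Gamma$ have algebraically independent entries and do not span $\C^s$, so $g\le s-1$.

Likewise, $z$ is annihilated by the $w_j$ that belong to no group, and by the vectors $w_j-\epsilon_jw_{j_\Gamma}$ with $j\in\Gamma\setminus\{j_\Gamma\}$. These are $W-g$ vectors with algebraically independent entries, so $W-g\le r-1$. Thus $W\le r+s-2$, a contradiction.

\paragraph{Step 3: proof of (i).}
Let $W=r+s-1$ and $D=2W+1$. Projection along projective spaces is a closed map in the Zariski topology, so the degenerate tuples $(f_2,\dots,f_D)$ form a complex algebraic set. The Taylor coefficients of the network are polynomials in its weights. Hence the weights of the $D$-degenerate networks form an algebraic set, which is null once we exhibit one point outside it.

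For $H=1$ take the network $\Theta'\tanh(\Theta z)$ of width $W$ from Step 2, with zero weights on the unused neurons. For $H>1$ the architecture contains the networks
\[
z\mapsto\eta^{-1}\Theta'\tanh^{\circ(H-1)}\big(\eta\tanh(\Theta z)\big),
\]
where $\tanh^{\circ(H-1)}$ is the $(H-1)$-fold composition. As $\eta\to0$, their Taylor coefficients converge to those of $\Theta'\tanh(\Theta z)$. So they are not $D$-degenerate for small $\eta$, and Step 1 proves (i).

\paragraph{Step 4: proof of (ii).}
Let $m=\min\{W,r\circ s\}$. Since $m-1<r\circ s$, some monomial $X^{r'-1}Y^{s'-1}$ with $r'\le r$ and $s'\le s$ has an odd coefficient in $(X+Y)^{m-1}$. Thus $r'+s'-1=m\le W$ and $r'\circ s'\ge m$. Restrict $f$ to the first $r'$ coordinates of $z$ and keep its first $s'$ components. A linear embedding restricts in the same way. Steps 1 and 2 apply to the restricted network, and with Theorem~\ref{hopf} they give $\nu_0(f)\ge r'\ns s'\ge m$. \qed

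\section{Proof of Theorem \ref{unb}}\label{app:unb}

The trajectories of our network run almost along the boundary of a regular $2n$-gon.

\paragraph{The network.}
Let $\alpha=\pi/(2n)$ and $e(\theta)=(\cos\theta,\sin\theta)^T$. The polygon has vertices $a_k=e(2k\alpha)$ and edge vectors $d_k=a_{k+1}-a_k$. Let $V$ be the norm whose unit ball is this polygon. Let $l_k$ be the vector with $l_k^Tx=1$ on the edge $[a_k,a_{k+1}]$, so that $|l_k^Tx|\le V(x)$ for all $x$.

For $0<\eta\le1/4$ put $a_k'=a_{k+1}-\eta d_k$. The rays through $a_0,a_0',a_1,a_1',\dots$ cut the plane into $4n$ cones. Let $g$ be linear on each cone, with $g(a_k)=g(a_k')=d_k$, and let
\[
f(x)=g(x)-\eta x .
\]
We will take $\eta$ small in terms of $n$ only. The map $f$ is odd, Lipschitz and positively homogeneous, so $\nu_0(f)\le2\ns2=2$. It is a combination, with vector coefficients, of $4n$ hat functions, one per ray. Each has the form $\relu(\min\{\ell,\ell'\})$ with linear forms $\ell,\ell'$. Hence $f$ is a ReLU network with two hidden layers and $O(n)$ neurons.

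\paragraph{A stable embedding with $2n$ variables.}
Let $x=a_{k+1}-\tau d_k$ with $0\le\tau\le1$. If $\tau\ge\eta$, then $g(x)=d_k$, and we put $(q,q')=(1/\tau,0)$. If $\tau<\eta$, then $g(x)=(\tau/\eta)d_k+(1-\tau/\eta)d_{k+1}$, and we put $q'=1-\tau/\eta$ and $q=1/\eta-q'$. In both cases $q,q'\in[0,1/\eta]$ and
\[
g(x)=q(a_{k+1}-x)+q'(a_{k+2}-x)=(qR_k+q'R_k')x,
\]
where $R_k=a_{k+1}l_k^T-I$ and $R_k'=a_{k+2}l_k^T-I$. These matrices have period $n$ in $k$. By homogeneity, the family
\[
A=-\eta I+\sum_{k=0}^{n-1}(q_kR_k+q_k'R_k'),\qquad q_k,q_k'\in[0,1/\eta],
\]
gives an embedding with $2n$ variables, once each interval is rescaled to $[-1,1]$. The maps $a_jl_k^T$ do not increase $V$. So $V(x+tAx)\le(1-t\eta)V(x)$ for small $t>0$. Thus $V$ decays at rate $\eta$ under every scheduling signal, and $\nust(f)\le2n$.

\paragraph{Choice of $\eta$.}
For a positively homogeneous map $h$, linear or not, denote its radial and angular components by
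\[
\rho_h(\theta)=e(\theta)^Th(e(\theta)),\qquad\sigma_h(\theta)=\det\big(e(\theta),h(e(\theta))\big).
\]
We have $\det(x,d_k)=\sin(2\alpha)\,l_k^Tx$. For $x=a_{k+1}-\tau d_k$ with $\tau\le\eta$ we also have $l_{k+1}^Tx\ge1-2\eta\ge1/2$. Hence $\sigma_f$ has a positive lower bound independent of $\eta$. The $\pi$-periodic function $\chi_\eta=\rho_f/\sigma_f$ is therefore bounded uniformly in $\eta$. As $\eta\to0$, it converges to $\tan(\theta-(2k+1)\alpha)$ on $(2k\alpha,(2k+2)\alpha)$.

Put $\theta_k=(2k+\frac32)\alpha$ and $I_k=[\theta_{k-1},\theta_k]$. Then $\chi_\eta(\theta_k)\to\tan(\alpha/2)$. By dominated convergence, $\int_0^\pi\chi_\eta\to0$ and $\int_{I_k}\max\{-\chi_\eta,0\}\to-\log\cos\alpha>0$. Fix $\eta$ so small that, for every $k$,
\begin{equation}\label{eta}
\rho_f(\theta_k)>0,\qquad\int_0^\pi\chi_\eta\,d\theta+\int_{I_k}\max\{-\chi_\eta,0\}\,d\theta>0 .
\end{equation}

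\paragraph{The lower bound.}
Consider a stable embedding with $m$ variables. Since $f$ is not affine, $m\ge1$. Apply the embedding at $tx$, divide by $t$ and let $t\to\infty$. By compactness of the cube, each $x$ satisfies $f(x)=A(p)x$ for some $p\in[-1,1]^m$.

Let $U(x)$ be the supremum of $|x(t)|$ over $t\ge0$ and over all solutions of $\dot x=A(p(t))x$ with $x(0)=x$ and $p$ piecewise constant. By stability $U$ is a norm, and it does not increase along these solutions. The function $\varphi(\theta)=\log U(e(\theta))$ is Lipschitz and $\pi$-periodic. Differentiating $\log U$ in polar coordinates gives, wherever $\varphi'$ exists,
\begin{equation}\label{polar}
\rho_{A(p)}(\theta)+\sigma_{A(p)}(\theta)\,\varphi'(\theta)\le0\qquad\text{for all }p\in[-1,1]^m .
\end{equation}
In particular $-\varphi'\ge\chi_\eta$ almost everywhere. Define
\[
\mu(\theta)=\max_p\rho_{A(p)}(\theta)=\rho_{A_0}(\theta)+\sum_{i=1}^m|\rho_{A_i}(\theta)| .
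\]
By \eqref{eta}, $\mu(\theta_k)>0$ for every $k$. We claim that $\mu$ takes a negative value on every $I_k$.

Suppose that $\mu\ge0$ on $I_k$. Let $I^\pm$ be the set of $\theta\in I_k$ for which some $p$ satisfies $\rho_{A(p)}(\theta)\ge0$ and $\pm\sigma_{A(p)}(\theta)\ge0$. These two sets are closed and cover $I_k$. At a common point, convexity would give a $p$ with $\rho_{A(p)}(\theta)\ge0$ and $\sigma_{A(p)}(\theta)=0$. Then $A(p)$ would have a nonnegative real eigenvalue, which stability excludes. So the sets are disjoint. Since $\theta_k\in I^+$ and $I_k$ is connected, $I^+=I_k$ and $I^-=\emptyset$. Thus at each $\theta\in I_k$ some $p$ has $\rho_{A(p)}(\theta)\ge0$ and $\sigma_{A(p)}(\theta)>0$. By \eqref{polar}, $-\varphi'\ge\max\{\chi_\eta,0\}$ almost everywhere on $I_k$. Integrating over a period that contains $I_k$ gives
\[
0=-\int\varphi'\,d\theta\ge\int_0^\pi\chi_\eta\,d\theta+\int_{I_k}\max\{-\chi_\eta,0\}\,d\theta,
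\]
which contradicts \eqref{eta}. This proves the claim.

Call $\theta$ a down-crossing of a function if the function vanishes at $\theta$ and is negative immediately to its right. By the claim, $\mu$ has at least $n$ down-crossings on the circle $\R/\pi\mathbb Z$. Each $\rho_{A_i}$ has the form $a+b\cos2\theta+c\sin2\theta$. On this circle such a function has at most one down-crossing, and it has at most two zeros unless it vanishes identically. Hence the circle splits into at most $2m$ arcs, closed on the left and open on the right, on each of which $\mu$ is itself of this form. Each arc contains at most one down-crossing of $\mu$, so $n\le2m$. \qed

\end{document}
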